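# Deciding the Existence of Affine Distributional Certificates for Safety, Recurrence and Persistence in Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine distributional certificates, introduced by Akshay, Neysari and Žikelić, prove ω-regular properties of the sequence of state distributions of a Markov decision process. The search for such a certificate depends on two choices: a Büchi automaton for the specification, and the number of inequalities in the invariant. When the search fails, it does not tell whether other choices would have succeeded.

We show that this question is decidable for rational Markov chains, rational polytopes of initial distributions, and conjunctions of specifications $\mathbf G\psi$, $\mathbf{GF}\psi$ and $\mathbf{FG}\psi$, where $\psi$ is a Boolean combination of rational affine inequalities. No assumption is made on the dimension or the spectrum, although deciding the truth of these specifications is Skolem- and Positivity-hard. The proof describes exactly what semilinear invariants of one linear map can separate. It also decides whether an unguarded rational affine loop has a semilinear invariant separating two given rational semilinear sets. The freedom to choose the automaton is essential. For a given automaton, the existence of a certificate is undecidable, even if the chain is the identity and the automaton accepts every word.

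## 1 Introduction

A Markov chain transforms a probability distribution over its states into a new one at every step. Distributional specifications constrain the resulting sequence. For instance, they can require that most of a robot swarm is in a target region infinitely often. Checking even the simplest such specifications is at least as hard as the Skolem and Positivity problems [4], whose decidability is open. Automated methods therefore search for proofs of a restricted shape.

Akshay, Neysari and Žikelić [1] developed such a method for distributional ω-regular specifications in Markov decision processes (MDPs). They translate the specification into a nondeterministic Büchi automaton (NBA). Then they search for an *affine distributional certificate*, which assigns to each automaton state an affine ranking function and an invariant given by $N_I$ affine inequalities. Their completeness guarantee is relative: it assumes that such a certificate exists.

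We ask whether this assumption can be checked. If the search fails, one can increase $N_I$. One can also change the automaton without changing its language, and this matters because each automaton state carries only one convex set. *Can we decide whether some choice of automaton and invariant size will succeed?*

We answer this question positively for Markov chains, and hence for MDPs under a given memoryless strategy, with any polytope of initial distributions and rational input data. The specification may be any conjunction of safety ($\mathbf G\psi$), recurrence ($\mathbf{GF}\psi$) and persistence ($\mathbf{FG}\psi$) formulas (Theorem 20). This class contains the specifications of the running example and the gridworld benchmarks of [1]. Our algorithm either returns an automaton with a certificate or establishes that no automaton has one. We prove termination but no complexity bound.

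The proof adds infinitesimally perturbed points, called *germs*, to the state space. Write $p\preceq q$ if every semilinear invariant containing the germ $p$ contains the germ $q$. Our main structural result says that, for every matrix with real algebraic entries, $\preceq$ is the union of ordinary reachability and a computable semialgebraic relation (Theorem 16). Consequently, the absence of a certificate always has a finite witness.

Two further results delimit the algorithm. Extending it to specifications $\mathbf F\psi$ would decide the Skolem problem (Remark 4). Fixing the automaton makes the problem undecidable, even for the identity chain and the specification *true* (Theorem 22).

**Related work.** Affine certificates for distributional safety and reach-avoidance appear in [2, 3]. Distributional model checking of Markov chains is decidable approximately [5], and exactly under restrictions on dimension [6]. These works do not decide the existence of certificates of unbounded size.

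Deciding whether a program has a separating invariant in a given domain is known as the Monniaux problem. The closest result to ours is by Fijalkow, Lefaucheux, Ohlmann, Ouaknine, Pouly and Worrell [7]. They decide the existence of a closed semilinear invariant for one matrix, one initial point and one target point, and they prove undecidability for two matrices. Almagor, Chistikov, Ouaknine and Worrell [8] treat semialgebraic and o-minimal invariants, also from one initial point. Corollary 17 extends the decidability result of [7] to arbitrary semilinear initial and target sets, with or without closedness. Theorem 20 adds liveness.

For convex polyhedral invariants, Monniaux proved undecidability first with a quadratic guard [9] and recently for linear programs [10]. Section 6 carries this phenomenon over to a system in which nothing moves.

Several of our tools are known. Germs are lexicographic orders, whose description and compactness are classical [13, 14]. The relation $\preceq$ is a version of Conley's chain relation [11], and [12] develops the order-theoretic view. The obstruction caused by irrational rotations is central to [7]. Approximating an orbit by a torus is standard, see [8].

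## 2 Preliminaries

**Markov chains as distribution transformers.** A Markov chain on a finite set $S$ is a rational column-stochastic matrix $A$. It acts on the simplex $\Delta\subseteq\mathbb R^S$ by $\mu\mapsto A\mu$. We are also given a nonempty rational polytope $\mathsf{Init}\subseteq\Delta$.

**Specifications.** Let $\mathsf{AP}$ be a finite set of non-strict rational affine inequalities. On $\Delta$, each can be written as $\ell(\mu)\ge0$ with $\ell$ linear. The letter $\sigma(\mu)\subseteq\mathsf{AP}$ consists of the inequalities that hold at $\mu$, and the *word of* $\mu$ is $\sigma(\mu)\sigma(A\mu)\sigma(A^2\mu)\cdots$. A specification $\varphi$ defines an ω-regular language $L(\varphi)$ over $2^{\mathsf{AP}}$. It holds if the word of every $\mu\in\mathsf{Init}$ belongs to $L(\varphi)$. Throughout, $\psi$ denotes a Boolean combination of elements of $\mathsf{AP}$.

**Definition 1 (Affine certificate [1]).** Let $\mathcal N=(Q,2^{\mathsf{AP}},\delta,q_0,\mathit{Acc})$ be an NBA. An *affine certificate* consists of a closed, possibly empty, polytope $I_q\subseteq\Delta$ and an affine function $C_q$ for each $q\in Q$, with real coefficients. Writing $Z_q=I_q\cap\{C_q\ge0\}$, we require:

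- $\mathsf{Init}\subseteq Z_{q_0}$.
- For every $q$ and $\mu\in Z_q$, there is $q'\in\delta(q,\sigma(\mu))$ such that $A\mu\in Z_{q'}$ and, if $q\notin\mathit{Acc}$, also $C_{q'}(A\mu)\le C_q(\mu)-1$.

The *invariant size* $N_I$ bounds the number of inequalities defining each $I_q$ in $\Delta$.

Certificates are sound: if $\mu\in Z_q$, then iterating the second condition gives an accepting run from $q$ on the word of $\mu$.

**Cones and invariants.** Let $V$ be a real vector space of dimension $d$. A *cone* is a finite Boolean combination of sets $\{\ell>0\}$ with $\ell\in V^*$. It need not be convex or contain $0$. Linear images, preimages, closures and interiors of cones are cones. For finite $H\subseteq V^*$, an *$H$-cell* is a nonempty set obtained by fixing the sign, in $\{-,0,+\}$, of each form in $H$. An *invariant* of a linear map $A$ is a cone $I$ with $AI\subseteq I$. Finite unions and intersections of invariants are invariants.

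**Effective algebra.** *Definable* means definable by a first-order formula over the ordered field of reals, with real algebraic parameters. We use two standard facts.

- Sentences of this theory are decidable, and a nonempty definable set has a computable real algebraic point [16].
- Given algebraic numbers $z_1,\dots,z_k$ of modulus one, a basis of the lattice $\{m\in\mathbb Z^k:\prod z_i^{m_i}=1\}$ is computable [15]. By Kronecker's theorem, every tail of the sequence $(z_1^n,\dots,z_k^n)_n$ is dense in the subgroup of the unit torus defined by these relations.

## 3 Problem Statement

**Definition 2.** A specification $\varphi$ is *certifiable* for $(A,\mathsf{Init})$ if some NBA with language $L(\varphi)$ has an affine certificate, of any invariant size.

We consider two problems.

1. **Certifiability.** Given $A$, $\mathsf{Init}$ and $\varphi$, decide whether $\varphi$ is certifiable.
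2. **Fixed-automaton certifiability.** Given $A$, $\mathsf{Init}$ and an NBA, decide whether this NBA has an affine certificate.

**Example 3 (Running example).** Take states $1,\dots,5$, with state $5$ absorbing. Each of $1,2,3$ stays in place with probability $8/12$, moves to the next of these three states cyclically with probability $3/12$, and otherwise moves to $5$. State $4$ stays in place with probability $7/12$ and otherwise moves to $5$. Start from $\mu_0=(\frac1{10},0,0,\frac9{10},0)$, and let $\psi$ be $\mu(4)\ge\mu(1)-\mu(2)$.

The eigenvalues are $1$, $\frac{11}{12}$, $\frac7{12}$ and $\frac7{12}e^{\pm i\theta}$, where $\cos\theta=13/14$. We have $\mu_n(4)=\frac9{10}(\frac7{12})^n$ and $|\mu_n(1)-\mu_n(2)|\le\frac{\sqrt3}{15}(\frac7{12})^n$. Thus $\mathbf G\psi$ holds. Example 21 shows that $\mathbf{GF}\psi$ is certifiable, whereas $\mathbf G\psi$ and $\mathbf{FG}\psi$ are not.

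**Remark 4 (Problem hardness).** From a single initial distribution, deciding $\mathbf F(\mu(s)=c)$ is Skolem-hard and deciding $\mathbf F(\mu(s)>c)$ is Positivity-hard [4]. Negation transfers this hardness to the truth of safety specifications. Moreover, from a single distribution $\mathbf F\psi$ is certifiable exactly when it holds. Indeed, if $\mu_n$ satisfies $\psi$, apply Lemma 18 below with forms that make the rays through $\mu_0,\dots,\mu_n$ cells. Hence certifiability of $\mathbf F\psi$ is Skolem-hard.

## 4 What Semilinear Invariants Can Separate

In this section $A$ is an arbitrary linear map on $V$. For statements about computability, its entries are real algebraic.

### 4.1 Germs

For $v_1,\dots,v_k\in V$ with $k\ge0$, the *germ* $\langle v_1,\dots,v_k\rangle$ maps each $\ell\in V^*$ to the sign of the first nonzero number among $\ell(v_1),\dots,\ell(v_k)$, or to $0$ if there is none. It records the signs at $v_1+\varepsilon v_2+\dots+\varepsilon^{k-1}v_k$ for small $\varepsilon>0$. A germ *lies in* a cone if these points do. We identify a point $v$ with $\langle v\rangle$.

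A vector that depends linearly on its predecessors can be deleted from the list. For an independent list, the germ amounts to the subspaces $\operatorname{span}(v_1,\dots,v_s)$ and the direction of each $v_s$ modulo its predecessors. So a germ has a *length* and a *span*. A nonzero germ also has a *lead vector* $v_1$, defined up to positive scaling. A germ is *full* if its span is $V$. In formulas, we represent germs by lists of $d$ vectors.

The *truncations* of a germ are given by the prefixes of its list. Equivalently, $q$ is a truncation of $r$ if $r(\ell)=q(\ell)$ whenever $q(\ell)\ne0$.

Let $X(V)\subseteq\{-,0,+\}^{V^*}$ be the set of germs, with the product topology. Linear maps act continuously on germs by acting on their lists.

**Lemma 5.**

(a) $X(V)$ is compact, points are dense in it, and its clopen subsets are exactly the cones.

(b) For a linear map $f$ and a cone $K$, the germs in $f(K)$ are the images of the germs in $K$.

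(c) The germs in the closure $\overline K\subseteq V$ are the truncations of the germs in $K$.

(d) A cone contains a full germ if and only if it has nonempty interior.

*Proof.* Density follows from the description with $\varepsilon$. Let $p\ne0$ be a limit of points in $\{-,0,+\}^{V^*}$. Then $p(-\ell)=-p(\ell)$, and $\{\ell:p(\ell)\ge0\}$ is a proper convex subset of $V^*$ closed under positive scaling. It therefore lies in a half-space $\{\ell:\ell(v_1)\ge0\}$ with $v_1\ne0$. Thus $p(\ell)=\operatorname{sign}\ell(v_1)$ whenever $\ell(v_1)\ne0$. Continuing on the annihilator of $v_1$ shows that $p$ is a germ. So $X(V)$ is closed, and (a) follows.

For (b), the image of the germs in $K$ is compact and contains the points of $f(K)$. For (c), we may assume that $K$ is a cell. Its closure is obtained by relaxing strict inequalities, and appending a point of $K$ to a germ in $\overline K$ gives a germ in $K$. For (d), a full germ vanishes on no nonzero form, and any nonzero point of an open cell extends to a full germ in that cell. ∎

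By (c), a closed cone contains all truncations of its germs. Dually, an open cone contains every germ that has a truncation in it.

**Definition 6.** Write $p\preceq q$ if every invariant containing $p$ contains $q$. Write $p\sim q$ if $p\preceq q\preceq p$, and put $[p,q]=\{r:p\preceq r\preceq q\}$.

**Lemma 7.** Let $p\preceq q$.

(a) If a cone $K$ contains $[p,q]$, there are invariants $I\ni p$ and $I'\not\ni q$ with $I\setminus I'\subseteq K$.

(b) If a cone $J$ contains $p$ but not $q$, some $z\in[p,q]\cap J$ has $Az\notin J$.

*Proof.* The clopen sets $I\setminus I'$ form a downward directed family with intersection $[p,q]$, so (a) follows by compactness. If (b) fails, apply (a) to the complement of $J\setminus A^{-1}J$. Then $(J\cap I)\cup I'$ is an invariant containing $p$ but not $q$, a contradiction. ∎

### 4.2 Steady Germs and Limits

Call $A$ *nondegenerate* if it is invertible and the phases $\lambda/|\lambda|$ of its eigenvalues generate a torsion-free group. In particular, its real eigenvalues are positive. **We assume that $A$ is nondegenerate until Theorem 16.**

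Write the multiplicative Jordan decomposition as $A=RDe^N$. Here $R$ is semisimple with eigenvalues of modulus one, $D$ is diagonalisable with positive eigenvalues, and $N$ is nilpotent. All three are polynomials in $A$. Let $V_\rho$ be the eigenspace of $D$ for the *modulus* $\rho$. By nondegeneracy, the closure $\mathbb T$ of $\{R^n:n\ge0\}$ is a connected torus.

A subspace $W$ is *stable* if $AW=W$. For a quotient $E$ of stable subspaces, let $E^{\mathrm{re}}$ be the kernel of $R-1$ on $E$. This is the part belonging to real eigenvalues. We always project onto it along the image of $R-1$.

A *layering* is a chain $0=W_0\subseteq\dots\subseteq W_m$ of stable subspaces such that $D$ is scalar and $N=0$ on each *layer* $E_j=W_j/W_{j-1}$. A germ *fits* it if its list consists of lifts of bases of $E_1,\dots,E_m$, in this order. Fitting germs correspond to tuples $(p_1,\dots,p_m)$ of full germs of the layers. The sign of a form $\ell$ is read from $p_j$, where $j$ is least with $\ell|_{W_j}\ne0$.

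**Lemma 8 (Rigidity).** Suppose that $p$ and $q$ fit the same layering, and that $p_j$ and $q_j$ have the same projection to $E_j^{\mathrm{re}}$ for every $j$. Then $p\sim q$.

*Proof.* Let $I$ be an invariant. In a formula defining $I$, replace each form by the form that it induces on the layer from which its sign is read, or by $0$ if it vanishes on $W_m$. This defines a cone $\tilde I\subseteq E_1\times\dots\times E_m$ that describes membership of fitting germs in $I$.

On the germs of each layer, $A$ acts as $R$. By Lemma 5(d), we have $R\tilde I\subseteq\tilde I$ up to a null set. Since $R$ preserves a Euclidean norm, comparing volumes in the unit ball gives $R\tilde I=\tilde I$ up to a null set.

Hence $R$ permutes the finitely many hyperplanes across which the indicator of $\tilde I$ jumps along a set of codimension one. Each is the kernel of a form on one layer. That form is fixed by a power of $R$, hence by $R$ itself, by nondegeneracy. So it factors through the corresponding $E_j^{\mathrm{re}}$. Up to a null set, $\tilde I$ is a union of open cells of these hyperplanes, and $p$ and $q$ determine the same open cell. ∎

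A germ is *steady* if it fits a layering whose layers are irreducible. Each layer is then a line with a positive eigenvalue or a plane with nonreal eigenvalues. Lemma 8 gives $Ap\sim p$ for steady $p$.

**Limits.** Given $r=\langle v_1,\dots,v_k\rangle$, let $u_{i,\rho,h}$ be $N^h$ applied to the $V_\rho$-component of $v_i$, for $0\le h<d$. Order the triples $\tau=(i,\rho,h)$ by increasing $i$, then decreasing $\rho$, then decreasing $h$. The subspaces
$$W_\tau=\operatorname{span}\{gu_{\tau'}:\tau'\le\tau,\ g\in\mathbb T\}$$
form a layering. After all triples with first entry at most $i$, it reaches the smallest stable subspace containing $v_1,\dots,v_i$. In the layer $E_\tau$, the space $E_\tau^{\mathrm{re}}$ is spanned by the projection of $u_\tau$.

Let $\omega(r)$ be any steady germ that fits this layering and orients each nonzero $E_\tau^{\mathrm{re}}$ by that projection. All choices are equivalent by Lemma 8, and being such a choice is definable. Define $\alpha(r)$ in the same way from $A^{-1}$.

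For $g\in\mathbb T$, let $r^g$ be the germ with list $(gu_\tau)_\tau$. Given a finite set $H$ of forms, call $g$ *generic for* $(r,H)$ if each function $g'\mapsto\ell(g'u_\tau)$, with $\ell\in H$, is either nonzero at $g$ or identically zero on $\mathbb T$. These functions are analytic and $\mathbb T$ is connected, so the generic elements form a dense open set.

**Lemma 9.**

(a) If $g$ is generic for $(r,H)$, then $A^nr$ and $r^g$ agree on $H$ whenever $n$ is large enough and $R^n$ is close enough to $g$.

(b) An invariant contains $\omega(r)$ if and only if it contains $A^nr$ for some $n\ge0$. It contains $\alpha(r)$ if and only if it contains $A^{-n}r$ for all $n\ge0$.

*Proof.* For $\ell\in H$, let $\tau=(i,\rho,h)$ be the first triple with $\ell|_{W_\tau}\ne0$. If there is none, both germs vanish on $\ell$. Otherwise $\ell(A^nv_{i'})=0$ for $i'<i$, and
$$\ell(A^nv_i)=\frac{\rho^nn^h}{h!}\bigl(\ell(R^nu_\tau)+o(1)\bigr).$$
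This proves (a).

For (b), let $H$ define the invariant and choose a generic $g$. On $H$, the germ $r^g$ agrees with any fitting germ whose component in each nonzero layer $E_\tau$ starts with $gu_\tau$. By Lemma 8, that germ is equivalent to $\omega(r)$. There are arbitrarily large $n$ as in (a), so the first claim follows. For the second, apply the first to $A^{-1}$ and the complement of the invariant. ∎

**Corollary 10.**

(a) We have $\alpha(r)\preceq r\preceq\omega(r)$. For steady $s$, the relation $s\preceq r$ implies $s\preceq\alpha(r)$, and $r\preceq s$ implies $\omega(r)\preceq s$. In particular, $\omega$ is monotone.

(b) If $p\preceq q$ are steady and an invariant $K$ contains $q$ but not $p$, there is a germ $z$ with $\alpha(z),\omega(z)\in[p,q]$, $\alpha(z)\notin K$ and $\omega(z)\in K$.

(c) For arbitrary germs, $p\preceq q$ if and only if $q=A^np$ for some $n\ge0$, or $\omega(p)\preceq\alpha(q)$.

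*Proof.* If $I$ is an invariant, so is $A^nI$ for every $n\in\mathbb Z$, and these invariants contain the same steady germs. Part (a) now follows from Lemma 9(b). Part (b) follows from (a) and Lemma 7(b), applied to the complement of $K$.

In (c), sufficiency is clear. Suppose that both alternatives fail. Some invariant contains $\omega(p)$ but not $\alpha(q)$. Its image $J$ under a suitable power of $A$ misses $q$ and contains some $A^np$. Choose a cone $U\ni p$ with $A^nU\subseteq J$ that misses $A^{-k}q$ for $0\le k<n$. Then $J\cup\bigcup_{k<n}A^kU$ is an invariant containing $p$ but not $q$. ∎

It remains to show that $\preceq$ is definable on steady germs.

### 4.3 Unipotent Maps

In this subsection $A=e^N$. The steady germs are then exactly the germs fixed by $A$. The germs $\omega(r)$ and $\alpha(r)$ are unique: they are the limits of $e^{tN}r$ as $t\to+\infty$ and $t\to-\infty$.

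The difficulty is that there can be a continuum of steady germs between two given ones. For example, under $(x,y,u)\mapsto(x+y,y,u)$ with $y$ infinitesimal, the ratio $x/u$ can drift through an interval. We show that every such drift can be compressed into boundedly many definable moves.

A *flow invariant* is a cone $I$ with $e^{tN}I\subseteq I$ for all real $t\ge0$. Define $\sqsubseteq$ from flow invariants as in Definition 6. Then $p\preceq q$ implies $p\sqsubseteq q$. In this subsection, intervals refer to $\sqsubseteq$.

Lemma 7(a) and Corollary 10(a) hold for $\sqsubseteq$ with the same proofs. So does Lemma 7(b) when $J$ is the complement of a flow invariant, because $Ax\in J$ then implies $e^{tN}x\in J$ for $0\le t\le1$. Hence Corollary 10(b) holds as well.

**Polygonal paths.** A finite set $H$ of forms is *saturated* if it contains the coordinate forms and is closed under $\ell\mapsto\ell N$. A pair $(x,x')$ is an *$H$-step* if
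$$\operatorname{sign}\ell(x'-x)=\operatorname{sign}\ell\bigl(N(x+s(x'-x))\bigr)\qquad(\ell\in H,\ 0<s<1).\tag{1}$$
For each $\ell$, this is a Boolean condition on the signs of $\ell(x'-x)$, $\ell(Nx)$ and $\ell(Nx')$. An *$H$-path* is a finite sequence of consecutive $H$-steps. The *flow graph* has an edge between distinct $H$-cells $c,c'$ if some flow line passes directly from $c$ to $c'$. A union of cells is a flow invariant exactly when it is closed under these edges.

**Lemma 11.**

(a) For saturated $H$, the flow graph is acyclic. In particular, $\sqsubseteq$ is antisymmetric.

(b) For saturated $H$, an $H$-path, viewed as a polygonal curve, changes cells only along edges. By deleting intermediate vertices, it can be turned into an $H$-path with no more steps than there are cells.

(c) We have $r\sqsubseteq r'$ if and only if, for every saturated $H$, there is an $H$-path from the cell of $r$ to the cell of $r'$.

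*Proof.* (a) On a cycle, nilpotency gives a form $\ell\in H$ whose sign varies while that of $\ell N$ does not. But $\ell N$ is the derivative of $\ell$ along the flow. So the sign of $\ell$ is monotone around the cycle, a contradiction.

(b) Let $w=x'-x$ for a step, and let $y=x+sw$ with $0\le s<1$. For small $\varepsilon>0$, the sign of $\ell(y+\varepsilon w)$ is that of $\ell(y)$ if this is nonzero. Otherwise, by (1), it is that of $\ell N(y+\varepsilon w)$. By induction, it is the first nonzero sign among $\ell(y),\ell(Ny),\dots$, which is the sign of $\ell(e^{\varepsilon N}y)$. The same argument applies backwards. Thus the curve follows edges, and by (a) it visits each cell during a single interval.

Suppose that two steps have their midpoints in the same cell. On the interior of the stretch consisting of these steps and those between them, every $\ell N$ with $\ell\in H$ has constant sign. Every $\ell N$ is also monotone there, since $\ell N\in H$. The chord of the stretch therefore satisfies (1). Replace the stretch by its chord and repeat.

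(c) Sufficiency follows from (b), since every flow invariant is a union of cells of some saturated set. Conversely, the points reachable by $H$-paths from the cell of $r$ form a cone, by the bound in (b). A flow segment splits into finitely many pieces on whose interiors the $H$-signs are constant. As above, their chords are $H$-steps. So this cone is a flow invariant. It contains $r'$ and hence meets the cell of $r'$. ∎

A germ of $V\times V$ is *straight* if it satisfies the Boolean condition expressing (1) for every $\ell\in V^*$. By Lemma 11(c), its two projections $r,r'$ satisfy $r\sqsubseteq r'$. For steady $p,q$, we call $(p,q)$ a *move* in each of the following cases:

1. $p=\alpha(z)$ and $q=\omega(z)$ for some germ $z$.
2. $p=\omega(r)$ and $q=\omega(r')$, where $r,r'$ are the projections of a straight germ.
3. $p$ and $q$ have the same lead vector $v\in\ker N$, and their images in $V/\mathbb Rv$ are related by $\sqsubseteq$.

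Every move satisfies $p\sqsubseteq q$. In the third case, prefixing $v$ gives a continuous map $X(V/\mathbb Rv)\to X(V)$ that commutes with the flow, so flow invariants pull back to flow invariants.

**Lemma 12 (Compression).** If $p\sqsubseteq q$ are steady, then a sequence of at most $b(d)$ moves leads from $p$ to $q$, where $b$ is a computable function.

*Proof.* *Reduction to one cell.* Let $H_0$ be the smallest saturated set containing all sums and differences of two coordinate forms. Its size is bounded in terms of $d$. If $p$ and $q$ lie in different $H_0$-cells, acyclicity gives a flow-invariant union of cells containing $q$ but not $p$. Corollary 10(b) gives $p\sqsubseteq\alpha(z)\sqsubseteq\omega(z)\sqsubseteq q$, where the middle move enters that union. Repeat on the two outer pairs. Each union is entered at most once, so there are at most $2^{3^{|H_0|}}$ such splits.

We may thus assume that $p$ and $q$ lie in one $H_0$-cell $c$, and that $c\ne\{0\}$. By acyclicity, $[p,q]\subseteq c$.

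The lead vector $v$ of any $r\in[p,q]$ lies in $\ker N$. Otherwise, take the largest $h\ge1$ with $N^hv\ne0$ and a coordinate form $\xi$ with $\xi(N^hv)\ne0$. Then $\xi N^{h-1}\in H_0$ has opposite signs on $\alpha(r)$ and $\omega(r)$, although both lie in $[p,q]$.

*A slow path.* Let $|\cdot|$ be the maximum norm. Fix a saturated $H\supseteq H_0$ and $0<\eta\le1/2$. The cone $\{x\in c:|Nx|\le\eta|x|\}$ contains $[p,q]$, so it contains a set $I\setminus I'$ as in Lemma 7(a). Apply Lemma 11(c) to a saturated superset of $H$ that defines $I$ and $I'$. The resulting path stays in $I\setminus I'$. Shortening it as an $H$-path gives $x_0,\dots,x_k$, from the $H$-cell of $p$ to that of $q$, such that
$$x_i\in c,\qquad |Nx_i|\le\eta|x_i|,\qquad k\lesssim1.$$
Here and below, $\lesssim$ hides constants that depend on $H$ and $N$, but not on $\eta$ or the path.

Put $w_i=x_i-x_{i-1}$. Since $c$ is convex, (1) shows that all $w_i$ have the same coordinate signs, and so do all $Nw_i$. On $c$, the norm equals a signed coordinate form $m$. Assume that $m(w_i)\ge0$, so $|x_i|$ is nondecreasing. In the other case, perform the following construction on the reversed path, with $-N$ in place of $N$.

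The closure of each $H$-cell is pointed, and the cell consists of the strictly positive combinations of the unit vectors on its extreme rays. Write each $w_i$ in this way as $\sum_\nu a_\nu\gamma_\nu$, using separate indices $\nu$ for separate steps. We write $\nu\le i$ if $\nu$ belongs to one of the first $i$ steps. The number of indices is $\lesssim1$.

All $\gamma_\nu$ lie in one closed orthant, as do all $N\gamma_\nu$, so their positive combinations have no cancellation. Call $\nu$ *free* if $N\gamma_\nu=0$. Then
$$\sum_{\nu\le i}a_\nu\lesssim|x_i|,\qquad \sum_{\nu\le i,\ \nu\text{ not free}}a_\nu\lesssim|Nx_i-Nx_0|\lesssim\eta|x_i|.\tag{2}$$

*Concentrating the free weights.* We claim that there are weights $b_\nu\ge0$ on the free indices, at most $2d$ of them nonzero, such that
$$\sum b_\nu\gamma_\nu=\sum a_\nu\gamma_\nu,\qquad \sum_{\nu\le i}a_\nu\lesssim\sum_{\nu\le i}b_\nu\quad\text{for all }i.\tag{3}$$
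All sums in (3) range over free indices.

Scan the free indices by decreasing weight, keeping those whose vector is independent of the vectors already kept. Let $f_1,\dots,f_s$ be the kept indices, so $s\le d$, and put $L_j=\operatorname{span}(\gamma_{f_1},\dots,\gamma_{f_j})$. Let $\nu_j$ be a free index that is earliest along the path subject to $\gamma_{\nu_j}\in L_j$.

Subtract $\kappa\sum_ja_{f_j}\gamma_{\nu_j}$ from $\sum a_\nu\gamma_\nu$, expanding each $\gamma_{\nu_j}$ in the chosen basis of $L_j$. The expansion coefficients are $\lesssim1$ in absolute value, and $a_{f_1}\ge\dots\ge a_{f_s}$. So all remaining weights are nonnegative for some $\kappa>0$ depending only on $H$. By Carathéodory's theorem, the remainder can be written with at most $d$ nonzero nonnegative weights. Adding the subtracted terms back defines $b$.

If $\nu$ is free and $\gamma_\nu\in L_j\setminus L_{j-1}$, then $a_\nu\le a_{f_j}\le b_{\nu_j}/\kappa$, and $\nu_j$ occurs no later than $\nu$. This proves (3).

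*The modified path.* Replace each free weight $a_\nu$ by $(1-\eta)b_\nu+\eta a_\nu$, obtaining vertices $\tilde x_i$. The endpoints, the vectors $Nx_i$ and the cells of the increments are unchanged. Hence this is again an $H$-path.

We have $|\tilde x_i|\ge m(\tilde x_i)\ge|x_0|$, and (3) gives $|x_i-x_0|\lesssim|\tilde x_i-x_0|$. Thus $|x_i|\lesssim|\tilde x_i|$. Call a step *large* if it has an index with $b_\nu\ne0$. If no step between $i$ and $j\ge i$ is large, then (2) gives
$$|\tilde x_j-\tilde x_i|\lesssim\eta|\tilde x_j|,\qquad |N\tilde x_j|\lesssim\eta|\tilde x_j|.$$

Now choose $\eta$ small enough in terms of $H$. Cutting at the large steps gives nonzero points $y_0,y_0',\dots,y_l,y_l'$, with $l\le2d$, such that:

- $y_0$ and $y_l'$ lie in the $H$-cells of $p$ and $q$;
- there is an $H$-path from $y_j$ to $y_j'$, and $|y_j'-y_j|$ and $|Ny_j'|$ are at most $|y_j'|/\#H$;
- each $(y_j',y_{j+1})$ is an $H$-step.

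*Passing to the limit.* Let $H$ increase through the directed family of saturated sets. Some value of $l$ occurs cofinally. Take a cluster point of the corresponding tuples in $X(V^{2l+2})$, with projections $r_0,r_0',\dots,r_l,r_l'$.

Then $r_0=p$ and $r_l'=q$. Each pair $r_j',r_{j+1}$ comes from a straight germ. By Lemma 11(c), $r_j\sqsubseteq r_j'$. The norm bounds force $r_j$ and $r_j'$ to have the same lead vector $v\in\ker N$. The map $\omega$ is monotone and preserves this lead vector, and $\sqsubseteq$ passes to $V/\mathbb Rv$. Applying $\omega$ to all these germs therefore gives at most $4d+1$ moves, alternately of the third and second kinds. ∎

**Proposition 13.** For $A=e^N$, the relation $\preceq$ on steady germs $p,q$ is defined by a formula in $N,p,q$ that is computable from $d$.

*Proof.* For $\sqsubseteq$, this follows from Lemma 12 by induction on $d$. Moves of the first two kinds are definable, and moves of the third kind refer to dimension $d-1$.

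It remains to show that $p\sqsubseteq q$ implies $p\preceq q$ for steady germs. Suppose that an invariant $I$ contains $p$ but not $q$. The steady germs form a compact set, on which $\sqsubseteq$ is a closed partial order. By Zorn's lemma, choose a maximal steady $p'\in[p,q]\cap I$, and then a minimal steady $q'\in[p',q]\setminus I$. The only steady germs in $[p',q']$ are $p'$ and $q'$.

By antisymmetry, some flow invariant contains $q'$ but not $p'$. Corollary 10(b) for $\sqsubseteq$ gives $z$ with $\alpha(z)=p'$ and $\omega(z)=q'$. Hence $p'\preceq q'$, contradicting $p'\in I$ and $q'\notin I$. ∎

### 4.4 General Maps

Return to a nondegenerate $A$. A steady germ $p$ has an independent list $v_1,\dots,v_k$ with $v_s\in V_{\rho_s}$. Put $F_s=\operatorname{span}(v_1,\dots,v_s)$. The *skeleton* of $p$ consists of $F_0$, $F_k$ and those $F_s$ with $\rho_s\ne\rho_{s+1}$. These subspaces are stable. We call their successive quotients *blocks*.

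Fix one threshold $t$ in each gap between consecutive moduli of $A$. Superscripts ${>}t$ and ${<}t$ denote the components belonging to the moduli above and below $t$. Define
$$\Phi(p)=\sum_t\sum_{s=1}^k\dim F_s^{>t}\in\{0,\dots,d^3\}.$$

**Lemma 14.** Let $p\preceq q$ be steady. Then $\Phi(p)\le\Phi(q)$, with equality exactly when the skeletons agree. If they differ, there is $z$ with $\alpha(z),\omega(z)\in[p,q]$ and $\Phi(\alpha(z))<\Phi(\omega(z))$.

*Proof.* Stable subspaces and their complements are invariants, so $p$ and $q$ have the same span. Write $F_s'$ for the subspaces of $q$.

For stable $U,U'$, choose polyhedral norms on $V^{>t}/U^{>t}$ and $V^{<t}/U'^{<t}$ that satisfy $\|Ay\|\ge t\|y\|$ and $\|Ay\|\le t\|y\|$, respectively. They exist because, for $B$ of spectral radius below one, $\max_{n\ge0}|B^ny|$ is a polyhedral norm that $B$ does not expand. The *dominance cone*
$$\{x:\ \|x^{>t}\bmod U\|>\|x^{<t}\bmod U'\|\}$$
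is then an invariant. A steady germ lies in it exactly when some index with $v_s^{>t}\notin U$ precedes all indices with $v_s^{<t}\notin U'$. These two kinds of indices belong to different blocks, so membership depends only on the skeleton.

We use only that $p$ and $q$ have the same span and that every dominance cone containing $p$ contains $q$. We claim that, for all $i,j,t$,
$$F_i^{>t}\subseteq F_j'\quad\text{or}\quad (F_j')^{<t}\subseteq F_i.\tag{4}$$
Suppose that both inclusions fail. If $i$ is in the middle of a plane layer, increase it by one when that layer has modulus above $t$, and decrease it by one otherwise. Do the opposite for $j$. Both inclusions still fail, and now $F_i$ and $F_j'$ are stable. The dominance cone with $U=F_j'$ and $U'=F_i$ contains $p$ but not $q$. This proves (4).

For $i=j=s$, either alternative gives $\dim F_s^{>t}\le\dim(F_s')^{>t}$. Hence $\Phi(p)\le\Phi(q)$, and equality forces the two sequences of moduli to agree. In that case, suppose that $\rho_s>t>\rho_{s+1}$. Apply (4) to $(s,s+1)$ and to $(s,s-1)$. Dimensions exclude one alternative each time, leaving $F_s^{>t}=(F_s')^{>t}$ and $F_s^{<t}=(F_s')^{<t}$. If $\rho_s<t<\rho_{s+1}$, use $(s-1,s)$ and $(s+1,s)$ instead. So the skeletons agree. Conversely, the skeleton determines $\Phi$.

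If $\Phi(p)<\Phi(q)$, the same argument with the roles exchanged shows that some dominance cone contains $q$ but not $p$. Apply Corollary 10(b) to it. The resulting $\alpha(z)$ and $\omega(z)$ have different skeletons, so $\Phi$ strictly increases between them. ∎

A steady germ $p$ induces a full germ on each block $E$. Let $p_E$ be its projection to $E^{\mathrm{re}}$, which is full and steady. On $E^{\mathrm{re}}$, the map $A$ is a positive multiple of $e^N$, so Proposition 13 applies there.

**Lemma 15.** For steady $p,q$ with the same skeleton, $p\preceq q$ if and only if $p_E\preceq q_E$ for every block $E$.

*Proof.* *Sufficiency.* First suppose that $p_E=q_E$ for all $E$. Within a block, an adjacent plane and line form a direct sum and can be merged into one layer. By Lemma 8, we may exchange them without changing the equivalence class or the germs $p_E$. So assume that the lines come first in every block of $p$ and $q$. The line layers and their orientations then agree.

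The plane layers give two composition series of each $E/E^{\mathrm{re}}$. By the usual proof of the Jordan–Hölder theorem, they are connected by changes of one subspace at a time. At each change, the two adjacent layers merge into a direct sum of two planes. Lemma 8 applies to this merged layer, so $p\sim q$.

In general, we may therefore put the lines first and change the germs $p_E$ one block at a time. Fix $E$, and fix the irreducible layers outside $E^{\mathrm{re}}$. Let $Y$ be the set of tuples of full germs of these layers that have the given orientations on lines. For a full germ $r$ of $E^{\mathrm{re}}$ and $y\in Y$, let $r*y$ be the assembled germ of $V$.

Given an invariant $I$, consider the full germs $r$ such that $r*y\in I$ for some $y\in Y$. This set depends on finitely many signs. It is mapped into itself by $A$, since $AY=Y$. By Lemma 5(d), the closure of the union of the corresponding open cells is an invariant of $E^{\mathrm{re}}$ with exactly these full germs. Thus $p_E*y\in I$ implies $q_E*y'\in I$ for some $y'\in Y$. Lemma 8 gives $q_E*y\in I$.

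*Necessity.* The relation $\preceq$ passes to quotients by stable subspaces. So we may assume that $E\subseteq V$ is the first block, with modulus $\rho$. Suppose that an invariant $J$ of $E^{\mathrm{re}}$ contains $p_E$ but not $q_E$. Since these germs are full, we may take $J$ closed.

Let $\Gamma$ be the compact set of germs in $J$ that lie in no proper stable subspace of $E^{\mathrm{re}}$. For $r\in\Gamma$, the germ $\omega(r)\in J$ is full, so it lies in the invariant $\operatorname{int}J$. By Lemma 9(b) and compactness, there is $n\ge1$ with $A^n\Gamma\subseteq\operatorname{int}J$.

Extend the projection $E\to E^{\mathrm{re}}$ to any linear map $\pi:V\to E^{\mathrm{re}}$. The cone $\bigcap_{0\le j<n}(\pi A^j)^{-1}J$ contains $p$ but not $q$. By Lemma 7(b), some $z\in[p,q]$ satisfies
$$\pi z\in J,\qquad \pi A^nz\notin J.\tag{5}$$
By Corollary 10(a) and Lemma 14, both $\alpha(z)$ and $\omega(z)$ have first block $E$.

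Let $z'$ be the longest prefix of $z$ inside $V_\rho$, and let $C$ be the stable subspace that it generates. Both limits begin with a basis of $C$. If $z$ has a next vector, that vector has a component of modulus other than $\rho$. A larger modulus makes the next nonzero layer of $\omega(z)$ have modulus above $\rho$. A smaller one makes the next nonzero layer of $\alpha(z)$ have modulus below $\rho$. In all cases, $C=E$.

Hence $\pi z'$ generates $E^{\mathrm{re}}$. It is a truncation of $\pi z$, so it lies in $J$ and therefore in $\Gamma$. Now $A^n\pi z'\in\operatorname{int}J$ is a truncation of $\pi A^nz$. This contradicts (5). ∎

We can now drop the assumption of nondegeneracy.

**Theorem 16 (Structure of the invariant order).** For every square matrix $A$ with real algebraic entries, one can compute a first-order formula $\Theta$ such that, for all germs $p,q$,
$$p\preceq q\iff \Theta(p,q)\ \text{ or }\ q=A^kp\text{ for some }k\ge0.$$

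*Proof.* First let $A$ be nondegenerate. By repeated use of Lemma 14, steady germs satisfy $p\preceq q$ exactly when they are joined by at most $2d^3+1$ links. Each link is either a pair $(\alpha(z),\omega(z))$ or a related pair with equal skeletons. The latter are definable by Lemma 15 and Proposition 13, quantifying over bases of the spaces $E^{\mathrm{re}}$. By Corollary 10(c), we may let $\Theta$ express $\omega(p)\preceq\alpha(q)$.

For general $A$, compute the order of the torsion subgroup of the group generated by the phases of its nonzero eigenvalues. Let $n\ge d$ be a positive multiple of this order. Put $V_0=A^nV$ and $B=A^n|_{V_0}$. Then $B$ is nondegenerate. Let $Y$ be the closed set of germs $r$ with $A^jr=q$ for some $0\le j<n$. We claim that
$$p\preceq_Aq\iff p\in Y\ \text{ or }\ A^np\preceq_Br\text{ for some }r\in Y\cap X(V_0).$$

Sufficiency is clear. If the right side fails, compactness gives a $B$-invariant $J\subseteq V_0$ that contains $A^np$ and misses $Y$. Choose a cone $U\ni p$ that misses $Y$ and has $A^nU\subseteq J$. Then $\bigcup_{j<n}A^j(U\cup J)$ is an $A$-invariant containing $p$, and it misses $q$ by Lemma 5(b). The claim and the nondegenerate case give the theorem. ∎

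**Closed invariants.** Write $p\preceq_{\mathrm{cl}}q$ if every closed invariant containing $p$ contains $q$. This holds exactly when $q$ is a truncation of some $r\succeq p$. One direction follows from Lemma 5(c). For the other, the germs having $q$ as a truncation form a compact set. If none lies above $p$, then one invariant containing $p$ misses them all, and its closure misses $q$.

Call a relation *enumerable* if it is the union of a computable sequence of definable relations. Enumerable relations are closed under conjunction and existential quantification, and their nonemptiness is semidecidable. By Theorem 16, both $\preceq$ and $\preceq_{\mathrm{cl}}$ are enumerable.

**Corollary 17.** Let $f$ be a rational affine map on $\mathbb R^d$, and let $P,P'$ be Boolean combinations of rational affine half-spaces. It is decidable whether there is a semilinear set $I$, that is, a Boolean combination of real affine half-spaces, with
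$$P\subseteq I,\qquad f(I)\subseteq I,\qquad I\cap P'=\emptyset.$$
The same holds if $I$ must be closed.

*Proof.* Identify $\mathbb R^d$ with the hyperplane $x_0=1$ in $\mathbb R^{d+1}$. This makes $f$ linear and replaces semilinear sets by the cones over them.

Existence is semidecidable: enumerate Boolean shapes for $I$ and solve for the coefficients. By compactness, no separating invariant exists exactly when $p\preceq q$ for some germs $p\in P$ and $q\in P'$. Indeed, if there is no such pair, a finite intersection of invariants separates each $p$ from $P'$, and finitely many of these intersections cover $P$. So nonexistence is semidecidable too. For closed invariants, use $\preceq_{\mathrm{cl}}$. ∎

## 5 Deciding Certifiability

We return to a Markov chain $A$ on $V=\mathbb R^S$. We identify each subset of $\Delta$ with the set of its positive multiples, so $\mathsf{Init}$ becomes a cone. A germ satisfies or violates $\psi$ according to its signs on the atomic propositions.

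**Algorithm overview.** We first replace automata and ranking functions by finite graphs of cells. We then express the failure of all these graphs in terms of germs. Finally, we search for a certificate and for such an obstruction in parallel.

**Step 1: Cell graphs.** Let $H$ range over the finite sets of forms that contain the coordinates and the forms defining $\mathsf{AP}$ and $\mathsf{Init}$. The graph $G_H$ has as vertices the nonzero $H$-cells in the nonnegative orthant, labelled by their letters. There is an edge $c\to c'$ if $c'\subseteq\overline{c''}$ for some cell $c''$ that meets $Ac$. The initial vertices are the cells in $\mathsf{Init}$.

We say that $G_H$ *satisfies* $\varphi$ if every infinite path from an initial vertex has its label in $L(\varphi)$. For $H\subseteq H'$, paths of $G_{H'}$ project to paths of $G_H$. So satisfaction is preserved when $H$ grows.

**Lemma 18.** An ω-regular specification is certifiable if and only if some $G_H$ satisfies it. In particular, a conjunction is certifiable if and only if each conjunct is.

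*Proof.* Given a certificate, let the integer $K\ge0$ bound all $C_q$ on $\Delta$. Choose $H$ so that each closed polytope $Z_{q,k}=Z_q\cap\{C_q\le k\}$, for $k=0,\dots,K$, is a union of cells. Suppose that $c\subseteq Z_{q,k}$ and that $c\to c'$ through $c''$. Apply Definition 1 to a distribution $\mu\in c$ with $A\mu\in c''$. It gives $q'\in\delta(q,\sigma(\mu))$ with $A\mu\in Z_{q',k'}$, where $k'=K$ if $q$ is accepting and $k'=k-1\ge0$ otherwise. Then $c''$, and hence $c'$, lies in $Z_{q',k'}$. So every path from an initial vertex carries an accepting run.

Conversely, suppose that $G_H$ satisfies $\varphi$. Take an initial state $\iota$ with invariant $\mathsf{Init}$, and a state for each vertex $c$ with invariant $\overline c\cap\Delta$. For each vertex $c_1$ contained in the invariant of a state, add transitions from that state, on the letter of $c_1$, to all cells that meet $Ac_1$. Make every state accepting and every ranking function zero.

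This is a certificate. Every run has the label of a path of $G_H$ from an initial vertex, so the language is contained in $L(\varphi)$. Add a disjoint NBA for $\varphi$ with empty invariants, and copy its initial transitions to $\iota$. The language is now exactly $L(\varphi)$. ∎

**Step 2: Obstructions.** Define the enumerable set
$$\Omega=\{r\ne0:\ p\preceq_{\mathrm{cl}}r\text{ for some germ }p\in\mathsf{Init}\}.$$
By compactness, $\Omega$ consists of the nonzero germs that lie in every closed invariant containing $\mathsf{Init}$.

Let $\mathit{Reach}_H$ be the union of the reachable cells of $G_H$. Together with $0$, it is a closed invariant. Conversely, a closed invariant that is a union of $H$-cells is closed under the edges of $G_H$. Hence $\Omega=\bigcap_H\mathit{Reach}_H$. In particular, $\Omega$ is compact and $A\Omega\subseteq\Omega$.

**Lemma 19.**

(a) $\mathbf G\psi$ is not certifiable if and only if some $r\in\Omega$ violates $\psi$.

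(b) $\mathbf{FG}\psi$ is not certifiable if and only if some $r\in\Omega$ violates $\psi$ and satisfies $Ar\preceq_{\mathrm{cl}}r$.

(c) $\mathbf{GF}\psi$ is not certifiable if and only if, for some $r\in\Omega$, every $A^kr$ with $k\ge0$ violates $\psi$.

Each of these three conditions is semidecidable.

*Proof.* (a) The unions of the reachable cells violating $\psi$ form a downward directed family of clopen sets. They are all nonempty exactly when they have a common germ.

(b) Apply the same argument to the reachable cells that violate $\psi$ and lie on a cycle. It remains to show that the cell of $r$ lies on a cycle for every $H$ exactly when $Ar\preceq_{\mathrm{cl}}r$.

The cells reachable from the cell of $r$ in at least one step form, with $0$, a closed invariant containing $Ar$. This proves one direction. For the other, let $I\ni Ar$ be a closed invariant, and choose $H$ defining both $I$ and $A^{-1}I$. All cells reachable from the cell of $r$ in at least one step lie in $I$. So a cycle through that cell gives $r\in I$.

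(c) The orbit of such a germ gives, in every $G_H$, a reachable infinite path violating $\psi$. Conversely, suppose that every $G_H$ has such a path. By compactness of $X(V)^{\mathbb N}$, there are germs $r_0,r_1,\dots\in\Omega$ that violate $\psi$ and whose cells form a path in every $G_H$.

Each $r_{k+1}$ is a truncation of $Ar_k$. Otherwise some form $\ell$ is positive on $r_{k+1}$ but not on $Ar_k$, and the edge is absent when $\ell,\ell A\in H$. The lengths of the $r_k$ are therefore nonincreasing. Once they are constant, we have $r_{k+1}=Ar_k$, as required.

*Semidecidability.* For (a) and (b), this follows from enumerability. For (c), take $n$, $V_0$ and $B$ as in the proof of Theorem 16. Let $K\subseteq V_0$ be the cone of points $x$ such that $x,Ax,\dots,A^{n-1}x$ all violate $\psi$, and let the finite set $H$ define $K$. Put $\Omega_0=\Omega\cap X(V_0)$. Condition (c) says that the $B$-orbit of some germ in $\Omega_0$ stays in $K$. With $R$ and $\mathbb T$ taken from $B$, we claim that this is equivalent to
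$$\text{there is }r\in\Omega_0\text{ such that }r^g\in K\text{ for all }g\in\mathbb T\text{ generic for }(r,H).\tag{6}$$

Necessity follows from Lemma 9(a). For sufficiency, fix $m$ and choose $g$ such that $g,Rg,\dots,R^mg$ are all generic. By Lemma 9(a), some $k$ satisfies $B^kr,\dots,B^{k+m}r\in K$. So the compact sets $\Omega_0\cap\bigcap_{j\le m}B^{-j}K$ are all nonempty, and they have a common germ.

Since $\mathbb T$ is definable, (6) asks whether an enumerable set is nonempty. ∎

**Step 3: The two searches.** The first search enumerates all NBAs with language $L(\varphi)$ and all invariant sizes. Language equivalence is decidable, and for each pair the existence of a certificate is a first-order sentence over the reals. The second search looks for an obstruction from Lemma 19 for some conjunct of $\varphi$. We interleave the two.

**Theorem 20.** Let $A$ be a rational Markov chain and $\mathsf{Init}$ a rational polytope of distributions. Let $\varphi$ be a finite conjunction of formulas $\mathbf G\psi$, $\mathbf{GF}\psi$ and $\mathbf{FG}\psi$ over rational affine atomic propositions. It is decidable whether $\varphi$ is certifiable for $(A,\mathsf{Init})$. If it is, one can compute an NBA for $\varphi$ and an affine certificate with real algebraic coefficients.

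*Proof.* The first search terminates exactly when $\varphi$ is certifiable, and it then yields real algebraic coefficients. By Lemmas 18 and 19, the second terminates exactly when $\varphi$ is not certifiable. ∎

**Example 21.** The chain in Example 3 is nondegenerate, because $2\cos\theta=13/7$ is not an algebraic integer. Writing $e_i$ for the unit vectors, one choice of $\omega(\mu_0)$ is
$$r=\langle e_5,\ e_1+e_2+e_3-3e_5,\ e_1-e_2,\ e_2-e_3,\ e_4-e_5\rangle.$$
The form $\ell(\mu)=\mu(4)-\mu(1)+\mu(2)$ is negative on $r$, and $Ar\sim r$. So neither $\mathbf G\psi$ nor $\mathbf{FG}\psi$ is certifiable.

For any vector $v$, there are $a,b$ with $\ell(A^kv)=(\frac7{12})^k\bigl(v(4)+a\cos(k\theta+b)\bigr)$. Given a germ in $\Omega$, take the first vector $v$ in its list for which this sequence is not identically zero. If there is none, the germ satisfies $\psi$. Otherwise $v(4)\ge0$, so the sequence has a positive term. By Lemma 19(c), $\mathbf{GF}\psi$ is certifiable.

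## 6 Certifiability for a Fixed Automaton

We now show that the automaton alone can make the search for a certificate undecidable.

**Theorem 22.** Fixed-automaton certifiability is undecidable, even if $A$ is the identity matrix, $\mathsf{Init}=\Delta$, and the NBA accepts every word. Consequently, no computable function of the input bounds the least sufficient invariant size.

The first half of the proof is a version of Monniaux's undecidability result [10] and uses the parabola from [9]. We include it because we need invertible updates, disjoint guards and bounded invariants. The new part is the second half, in which convexity performs the updates.

*Proof.* Consider deterministic two-counter machines started with zero counters in a nonhalting location. Those that accept and those that reject are recursively inseparable.

*A linear program.* Use variables $z=(c_1,c_2,t,y)$, $u$ and $v$, all initially zero. Replace each branch of the machine, from location $i$ to location $j$ with guard $G\in\{\mathit{true},\,c_k=0,\,c_k\ge1\}$, by a new location $b$ and three transitions:

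- From $i$ to $b$, if $G$ holds: update the counters, set $(t,y):=(t+2,\,y+4t+4)$, and then set $(u,v):=(u+t,\,v+y)$.
- From $b$ to $b$, if $u\ge1$: set $(u,v):=(u-1,\,v-2u+1)$.
- From $b$ to $j$, if $u=v=0$: change nothing.

The program follows the machine and maintains $y=t^2$ and $v=u^2$. Its updates are invertible, and the guards leaving each location are disjoint.

Suppose that the machine accepts. We construct inductive polytopes that are empty at the rejecting location. At a machine location $i$, let $P_i$ be the convex hull of the finitely many values of $z$ visited there, with $u=v=0$. For a branch as above, let $P$ be the image of $P_i\cap G$ under the update of $z$.

Let $f$ interpolate the squares of the integers piecewise linearly. It is convex and satisfies $f(u-1)=f(u)-2u+1$. The visited values of $t$ are distinct even integers. Hence $y-f(t)\ge0$ on $P$, with equality only at images of visited points that satisfy $G$. These images lie in $P_j$.

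By concavity, checking the vertices of $P$ gives $\kappa>0$ with $y-f(t)\ge\kappa\operatorname{dist}(z,P_j)$ on $P$. Here distance uses the maximum norm and is defined to be $1$ if $P_j$ is empty. Let $T$ bound $t$ and $y$ on $P$. The polytope
$$P_b=\{(z,u,v):z\in P,\ 0\le u\le T,\ f(u)+\kappa\operatorname{dist}(z,P_j)\le v\le T\}$$
contains the values entering $b$, is preserved by the loop, and exits into $P_j$.

*Removing the dynamics.* Subdivide transitions so that none is a self-loop and no two have the same unordered pair of endpoints. Homogenise with a seventh variable, which every guard requires to be positive. Each transition $\tau:i\to j$ now has a conic guard $G_\tau$ and an invertible linear update $T_\tau$.

Let $E$ be the direct sum of one copy $E_i$ of $\mathbb R^7$ for each location, with inclusions $\iota_i$. Put
$$L_\tau=\{\iota_jT_\tau x-\iota_ix:x\in\mathbb R^7\}.$$
These subspaces meet one another, and the spaces $E_i$, only in $0$. Take the identity chain on $\dim E+1$ states. Identify the affine hull of $\Delta$ with $E$ by a rational affine map that sends the uniform distribution to $0$.

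Define a deterministic automaton with states $\mathit{start}$, $\mathit{sink}$, $q_i$ and $q_\tau$, all accepting. Choose $\mathsf{AP}$ so that the letter of a point $w$ determines the following tests.

- From $\mathit{start}$, go to $q_\tau$ if $w\in L_\tau\setminus\{0\}$. Go to $q_{i_0}$ if $w$ is a positive multiple of $\iota_{i_0}x_0$, where $(i_0,x_0)$ is the initial configuration.
- From $q_i$, go to $q_\tau$ if $\tau$ leaves $i$ and $w\in\iota_iG_\tau$. If $i$ is the rejecting location and $w\ne0$, there is no transition.
- From $q_\tau$, where $\tau:i\to j$, go to $q_j$ if $w\in E_j$.
- In all other cases, go to $\mathit{sink}$.

Since points do not move, the word of every $w\in\Delta$ leads to $\mathit{sink}$ and is accepted. Add a disjoint NBA for the complement language, and copy its initial transitions to $\mathit{start}$. The resulting NBA accepts every word.

Suppose that the machine accepts. Let $K_i$ and $K_\tau$ be the cones, including $0$, over $P_i$ and over $P_i\cap G_\tau$. Assign $\Delta$ to $\mathit{start}$ and $\mathit{sink}$, and the empty set to the states of the complement automaton. Put
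$$I_{q_i}=\Delta\cap\iota_iK_i,\qquad I_{q_\tau}=\Delta\cap(\iota_iK_\tau+L_\tau).$$
We have $(\iota_iK_\tau+L_\tau)\cap E_j=\iota_jT_\tau K_\tau\subseteq\iota_jK_j$. So these invariants, with zero ranking functions, form a certificate.

Conversely, take any certificate. By soundness, it cannot send a point from $\mathit{start}$ into the complement automaton. Hence $Z_{q_\tau}\supseteq L_\tau\cap\Delta$, and $Z_{q_{i_0}}$ contains a positive multiple of $\iota_{i_0}x_0$.

If $Z_{q_i}$ contains a positive multiple of $\iota_ix$ with $x\in G_\tau$, then so does $Z_{q_\tau}$. It also contains a positive multiple of $\iota_jT_\tau x-\iota_ix$. By convexity, it contains a positive multiple of $\iota_jT_\tau x$, which must then lie in $Z_{q_j}$. Thus the certificate follows the run of the program. If the machine rejects, it contains a nonzero point at the rejecting location, contrary to Definition 1.

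A decision procedure would therefore separate accepting from rejecting machines. Finally, existence is decidable for each fixed $N_I$, so a computable bound on $N_I$ would give a decision procedure. ∎

## 7 Conclusion

For Markov chains with a polytope of initial distributions, one can decide whether affine distributional certificates can prove a given conjunction of safety, recurrence and persistence formulas, provided that the automaton may be chosen freely. For a fixed automaton, the question is undecidable even without dynamics. The positive result rests on a description of the separating power of semilinear invariants that holds for every matrix with real algebraic entries.

The complexity of certifiability remains open. We also do not treat the synthesis of strategies or strategies that depend on the distribution. Another open case is that of fairness conditions $\mathbf{GF}\psi\to\mathbf{GF}\psi'$, to which the hardness argument of Remark 4 does not directly apply.
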